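# Minimal invasion at large Péclet number: the optimal number of wells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many wells are needed to keep a pollutant below a level $\varepsilon$ in a protected subdomain, for all sources of unit size in a given region, when the diffusivity $\nu$ is small. For smooth incompressible flows in $\mathbb R^n$ satisfying a stability condition and a mild geometric condition, the minimal number is
$$(\mathcal K+o(1))\,\big(\nu^{-1}\log(1/\varepsilon)\big)^{(n-1)/2}$$
as $\varepsilon,\nu\to0$ with $\varepsilon$ bounded below by an arbitrary fixed power of $\nu$. The constant $\mathcal K$ is an explicit integral over the streamlines joining the two regions, and an asymptotically optimal layout is constructed. For bounded measurable incompressible flows, an upper bound is proved for all tolerances; it has the same order when $\varepsilon$ is a power of $\nu$. For $n\ge3$, an example shows that the range of tolerances in the asymptotic formula cannot be enlarged.

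**Mathematics Subject Classification.** 49J20, 41A46, 35B25.

**Keywords and phrases.** $L^\infty$ state constraint, actuator placement, convection-diffusion, Kolmogorov width.

## 1. Introduction

This paper concerns the choice of the control domains $\omega_1,\dots,\omega_m$ in the problem

$$
\begin{aligned}
\min_{c\in\mathbb R,\ u\in\mathbb R^m}\quad&\frac{c^2}{2}+\frac\alpha2|u|^2\\
\text{s.t.}\quad&Ay=f+\sum_{i=1}^m u_i\chi_{\omega_i}\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&|y|\le c\ \text{ in }\omega_0,
\end{aligned}\tag{P}
$$

where $\Omega\subset\mathbb R^n$, $n\ge2$, and
$$Ay=-\nu\operatorname{div}(a\nabla y)+b\cdot\nabla y+d\,y .$$
In the groundwater interpretation, $y$ is the concentration of a pollutant released by the source $f$, the set $\omega_0$ is a town, and $\omega_1,\dots,\omega_m$ are wells. As $\alpha\to0$, the optimal bound tends to
$$c(f)=\min_{u\in\mathbb R^m}\|y\|_{L^\infty(\omega_0)}.$$

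Wells are drilled before the source is known, whereas the rates $u$ can be adjusted afterwards. We therefore fix a region $F$ in which pollutant may be released. Let $m(\varepsilon,\nu)$ be the least $m$ for which there are subdomains $\omega_1,\dots,\omega_m\subset\Omega$ such that
$$c(f)\le\varepsilon\qquad\text{whenever }|f|\le\chi_F .$$
Our aim is to compute this number when convection dominates.

Problem (P) was studied by Clason, Ito and Kunisch [4], who developed a semi-smooth Newton method for given wells and examined the effect of the geometry numerically. The number $m(\varepsilon,\nu)$ is tied to the Kolmogorov widths of the Green operator between $F$ and $\omega_0$. Upper bounds for such widths were obtained in [1,2]. They were improved to $\exp(-cm^{1/n})$ by Ma [12], whose framework includes convection-dominated problems. For pure diffusion with measurable coefficients, the rate $\exp(-cm^{1/(n-1)})$ is due to Hauck, Ma and Peterseim [8]. The dependence on the wave number for the Helmholtz equation was investigated in [6]. To our knowledge, no asymptotic formula has been available in the convection-dominated case.

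Theorem 2.1 provides such a formula for smooth incompressible flows and tolerances $\varepsilon\ge\nu^\sigma$, under assumptions (A1)–(A4) below. If $d>0$, the flow may have stagnation points off $\partial\omega_0$, closed streamlines and chaotic regions. Theorem 2.2 gives an upper bound for measurable coefficients, and Theorem 2.3 shows that the restriction on $\varepsilon$ is necessary for $n\ge3$.

Several tools are borrowed. Short waves transported along streamlines are classical in fluid dynamics [11], and weights obtained by integration along a flow go back to [5]. The critical sampling density is Landau's [9], and we approach it by multicoset sampling as in [14]. Section 6 adapts a determinant argument of Li and Wang [10] and a selection argument from [3].

Section 2 states the results, and Section 3 analyzes the equation in a stream tube. The wells are constructed in Section 4 and shown to be optimal in Section 5. Section 6 treats rough coefficients, and Section 7 contains examples.

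## 2. Assumptions and main results

We first specify the data and define the constant in the asymptotic formula. Let $\Phi_s$ be the flow of $b$.

- **(A1)** $\Omega$, $F\subset\Omega$ and $\omega_0$ are bounded open Lipschitz sets with $\overline{\omega_0}\subset\Omega\setminus\overline F$. Each boundary is a $C^\infty$ hypersurface outside a closed set of zero surface measure. The points outside this set are called regular.
- **(A2)** $a,b,d$ are $C^\infty$ on $\mathbb R^n$, $a$ is symmetric positive definite, and $b$ is bounded. In $\Omega$, $\operatorname{div}b=0$ and $d\ge0$.
- **(A3)** There is a smooth $\Theta\ge1$ with $b\cdot\nabla\Theta+d\,\Theta\ge2$ on $\overline\Omega$.
- **(A4)** No backward half-streamline $\{\Phi_s(x):s\le0\}$ is contained in $\partial\omega_0$.

Condition (A3) holds for every flow if $d>0$ on $\overline\Omega$. It also holds with $d=0$ for a Darcy flow without stagnation points, where $\Theta$ is an affine function of the hydraulic head. For small $\nu$ it gives $A\Theta\ge1$. By the maximum principle and duality, $G=A^{-1}$ then satisfies
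$$\|G\|_{L^\infty\to L^\infty}+\|G^*\|_{L^1\to L^1}\le C. \tag{2.1}$$

Let $Z=\Omega\setminus(\overline F\cup\overline{\omega_0})$. An *arc* is a maximal segment of a streamline in $Z$. A *passage* is an arc with closure in $\Omega$ that starts on $\partial F$ and ends on $\partial\omega_0$, crossing both transversally at regular points. The end points of the passages form a relatively open set $\Gamma\subset\partial\omega_0$.

Take local coordinates $z\in\mathbb R^{n-1}$ on $\Gamma$ and extend them to be constant along the passages. With $s$ denoting the time of the flow, set
$$g_{ij}=a\nabla z_i\cdot\nabla z_j,\qquad \Sigma(z)=\int_{\text{passage}}g\,ds,\qquad d\mu=\frac{dz}{\sqrt{\det\Sigma(z)}} .$$
The matrix $\Sigma$ measures the transversal spreading of a plume during the passage. A change of coordinates with Jacobian $J$ replaces $\Sigma$ by $J\Sigma J^T$, so $\mu$ is a well-defined measure on $\Gamma$.

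The duration of the passages is bounded below. Hence $\Sigma\ge cI$ in coordinates that are orthonormal at the end point, and $\mu(\Gamma)<\infty$. We write
$$t=\log\frac1\varepsilon,\qquad h=\sqrt\nu,\qquad R=\Big(\frac t\nu\Big)^{(n-1)/2},\qquad \kappa_n=\frac{|B^{n-1}|}{(2\pi)^{n-1}},$$
where $B^{n-1}$ is the unit ball of $\mathbb R^{n-1}$.

**Theorem 2.1.** *Assume* (A1)–(A4) *and let $\sigma>0$. As $\varepsilon,\nu\to0$ with $\varepsilon\ge\nu^\sigma$,*
$$m(\varepsilon,\nu)=\big(\kappa_n\,\mu(\Gamma)+o(1)\big)\Big(\frac{\log(1/\varepsilon)}{\nu}\Big)^{(n-1)/2}. \tag{2.2}$$
*The upper bound is attained by balls $\omega_i\subset Z$ and controls with $\sum_i|u_i||\omega_i|\le t^C$. The lower bound remains true if the $\chi_{\omega_i}$ are replaced by arbitrary bounded functions.*

**Theorem 2.2.** *Assume* (A1). *Let $a,b,d$ be bounded and measurable, with $a$ symmetric and uniformly elliptic, $\operatorname{div}b=0$ and $d\ge0$. For all $\varepsilon,\nu\in(0,\frac12]$,*
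$$m(\varepsilon,\nu)\le C\Big(T+\sqrt{T/\nu}\Big)^{n-1},\qquad T=\log\frac1{\varepsilon\nu}.$$
*The constant depends only on the three sets, the ellipticity constants, and bounds for $|b|$ and $d$.*

**Theorem 2.3.** *For $n\ge3$ there are $\Omega,F,\omega_0,a,b$ and $c_0>0$ with the following properties. Assumptions* (A1)–(A4) *hold for every positive $d\in C^\infty(\overline\Omega)$. Given any function $\sigma(\nu)\to\infty$ as $\nu\to0$, each $d$ in a residual set of such coefficients admits a sequence $(\varepsilon,\nu)\to0$ along which*
$$\varepsilon\ge\nu^{\sigma(\nu)}\qquad\text{and}\qquad m(\varepsilon,\nu)\ge(\kappa_n\mu(\Gamma)+c_0)R .$$

For $n=2$ we do not decide whether (2.2) extends to smaller tolerances.

In Sections 3–5, $t$ is large and $t\le\sigma\log(1/\nu)$. Thus $ht^C\to0$, and $e^{Ct}$ is bounded by a fixed power of $1/h$. Constants may depend on $\sigma$ and on fixed geometric choices. An error is called *negligible* if it can be made $O(h^M)$ for any prescribed $M$ by taking enough terms in an expansion.

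## 3. The equation in a stream tube

In this section we show that transversal frequencies are transported along the flow and damped at the rate given by $g$.

A *tube* is a volume-preserving embedding
$$X:[0,L]\times\overline U\to\Omega,\qquad X(s,z)=\Phi_s(X(0,z)),$$
where $U\subset\mathbb R^{n-1}$ is an open cube. Since $\operatorname{div}b=0$, it suffices to choose $z$ so that $dz$ is the flux through the initial section. We use $(s,z)$ as coordinates and put $D=-i\nabla_z$.

Let $\mathcal D$ be the class of differential operators that are polynomials in $h$, $\partial_s$ and $hD$ with smooth coefficients. Then
$$A=\partial_s+H+hQ,\qquad A^*=-\partial_s+H+h\tilde Q,\qquad H=\sum_{i,j}g_{ij}\,hD_i\,hD_j+d, \tag{3.1}$$
with $Q,\tilde Q\in\mathcal D$.

**Lemma 3.1.** *Let $\mathcal L=\partial_s\pm H+hQ$ with $Q\in\mathcal D$. Let $r\in[0,L]$, $\chi\in C_c^\infty(U)$, $N\in\mathbb N$, and $q=\int_r^s g\,\xi\cdot\xi\,ds'$. There are polynomials $\beta,\rho$ in $(h,\xi)$, whose coefficients are smooth in $(r,s,z)$ and vanish for $z\notin\operatorname{supp}\chi$, such that*
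$$\beta|_{s=r}=\chi,\qquad \mathcal L\big(e^{iz\cdot\xi/h\mp q}\beta\big)=h^Ne^{iz\cdot\xi/h\mp q}\rho .$$

*Proof.* Conjugation by the exponential turns $\mathcal L$ into $\partial_s\pm d+hQ'$, where $Q'$ is a differential operator in $(s,z)$ with coefficients polynomial in $(h,\xi)$. Solve
$$(\partial_s\pm d)\beta_0=0,\qquad(\partial_s\pm d)\beta_j=-Q'\beta_{j-1} \tag{3.2}$$
with $\beta_0=\chi$ and $\beta_j=0$, $j\ge1$, at $s=r$. Take $\beta=\sum_{j<N}h^j\beta_j$. ∎

We will repeatedly use the following consequence of integration by parts:
$$\Big|(2\pi h)^{1-n}\int e^{i(z-z')\cdot\xi/h}\,k(\xi)\,d\xi\Big|\le \frac{C\,h^{1-n}\,\|k\|_{W^{n,1}}}{(1+|z-z'|/h)^{n}} . \tag{3.3}$$
If $k$ also depends on $z$ or $z'$, this kernel defines an operator on $L^1$ and on $L^\infty$ of norm at most $C\sup\|k\|_{W^{n,1}}$.

A *barrier* consists of a tube contained in $Z$, numbers $0<s_1<s_2<L$, a closed cube $K\subset U$, and a positive definite matrix $S$ with
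$$\int_{s_1}^{s_2}g(s,z)\,ds\ge S\qquad(z\in U).$$
Its *inlet* is $X((0,s_1)\times\operatorname{int}K)$, and its *cost* is $|K|(\det S)^{-1/2}$.

**Lemma 3.2.** *Fix a barrier and $\chi\in C_c^\infty(U)$. Let $\vartheta(\xi)=\vartheta_0(S\xi\cdot\xi/t)$, where $\vartheta_0\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,1]$. If $A^*w=0$ in $Z$ and $\|w\|_{L^1(\Omega)}\le1$, then for $0\le r\le s_1$ and $|\gamma|\le n$,*
$$\big\|(hD)^\gamma(1-\vartheta(hD))\,\chi w(r,\cdot)\big\|_{L^1}\le t^Ce^{-t}, \tag{3.4}$$
$$\big\|\vartheta(hD)\,\chi w(r,\cdot)\big\|_{L^1}\le t^C\|w(s_1,\cdot)\|_{L^1(\operatorname{supp}\chi)}+e^{-t}. \tag{3.5}$$

*Proof.* *Step 1: crude bounds.* The interior elliptic estimate on balls of radius $\nu$ gives $|w|\le C\nu^{-n}$ near the tube.

Differentiate the equation $l$ times and test with the same derivative of $w$ times a squared cutoff. Since $b\cdot\nabla$ is skew-symmetric, we obtain $h\|w\|_{H^{l+1}(O')}\le C_l\|w\|_{H^l(O)}$ for nested neighborhoods $O'\Subset O$ of the tube. By Sobolev's inequality at scale $h$, all derivatives $(h\partial_{s,z})^\gamma w$ are $O(h^{-3n})$.

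The equation expresses $\partial_sw$ through such derivatives. By induction on $j$,
$$|\partial_s^j(hD)^\gamma w|\le C_{j\gamma}\,h^{-3n}\quad\text{on the tube, for all }j,\gamma. \tag{3.6}$$

*Step 2: reduction to an evolution equation.* For all $j$ and $N$ there are $P_{j,N},Q_{j,N}\in\mathcal D$, with $P_{j,N}$ free of $\partial_s$, such that
$$\partial_s^jw=P_{j,N}w+h^NQ_{j,N}w.$$
This is trivial for $N=0$. If it holds for $N$, inserting it into $\partial_sw=Hw+h\tilde Qw$ gives the case $j=1$ for $N+1$. Differentiation in $s$ then gives the other $j$. Together with (3.6), this yields
$$\partial_sw=Pw+O(h^{N-3n}),$$
where $P$ acts in $z$ only. Both $P$ and its transpose $P^T$ belong to $H+h\mathcal D$.

*Step 3: Fourier representation.* Apply Lemma 3.1 to $\partial_s+P^T$ at frequency $-\xi$, and call the resulting function $v=e^{-iz\cdot\xi/h-q}\beta$. For $s\ge r$ we have $q\ge0$. Integrating $\frac{d}{ds}\int vw\,dz$ from $r$ to $r'\ge r$ therefore gives
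$$\int e^{-iz\cdot\xi/h}\chi\,w(r,z)\,dz=\int e^{-iz\cdot\xi/h}\big(e^{-q}\beta w\big)\big|_{s=r'}\,dz+O\big(h^{N-3n}(1+|\xi|)^{C_N}\big). \tag{3.7}$$

*Step 4: the estimates.* Split the multipliers in (3.4) and (3.5) by a smooth cutoff at $|\xi|\sim h^{-\delta}$, where $\delta=1/(C_N+2n)$. By (3.6), the left side of (3.7) is $O(h^{-3n}|\xi|^{-l})$ for every $l$, so the high frequencies are pointwise negligible. For the remaining frequencies we use (3.7), whose error contributes $O(h^{N-4n})$ pointwise. The region at distance more than $1$ from $U$ is negligible in $L^1$, by the rapid decay of the kernel of $(hD)^\gamma\vartheta(hD)$.

It remains to bound the main term of (3.7) by (3.3). For (3.5), take $r'=s_1$. The symbol then has $W^{n,1}$ norm at most $t^C$. For (3.4), choose $r'\in[s_2,L]$ with $\|w(r',\cdot)\|_{L^1(U)}\le C$. Then $q\ge S\xi\cdot\xi$, and the norm of the symbol is at most
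$$C\int_{S\xi\cdot\xi\ge t}|\xi|^Ce^{-S\xi\cdot\xi}\,d\xi\le t^{C'}e^{-t}. \qquad ∎$$

## 4. Construction of the wells

We now place wells on one cross-section of each barrier, and then show that finitely many barriers protect the town.

**Lemma 4.1.** *For $\eta>0$ there is a periodic set $\Lambda\subset\mathbb R^{n-1}$ of density at most $\kappa_n+\eta$ such that*
$$\|v\|_{L^1}\le C\sum_{\lambda\in\Lambda}|v(\lambda)|$$
*for all Schwartz functions $v$ with $\hat v$ supported in the closed unit ball.*

*Proof.* For small $\rho>0$, let $\mathcal I=\{l\in\mathbb Z^{n-1}:|\rho l|\le1+\rho\sqrt n\}$. Since distinct exponentials are linearly independent, there are $|\mathcal I|$ points $x_j$ for which the matrix $(e^{i\rho l\cdot x_j})_{j,l}$ is invertible. Let $\Lambda$ be the union of the cosets $\Lambda_j=x_j+\frac{2\pi}\rho\mathbb Z^{n-1}$. Its density tends to $\kappa_n$ as $\rho\to0$.

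For $\xi\in(-\rho,\rho)^{n-1}$, Poisson's formula gives
$$\sum_{\lambda\in\Lambda_j}v(\lambda)e^{-i\xi\cdot\lambda}=\Big(\frac\rho{2\pi}\Big)^{n-1}\sum_{l\in\mathcal I}\hat v(\xi+\rho l)\,e^{i\rho l\cdot x_j}.$$
Hence on each cube $\rho l+(-\rho,\rho)^{n-1}$, the function $\hat v$ agrees with the Fourier transform of a measure of total variation at most $C\sum_\Lambda|v(\lambda)|$. These cubes cover the unit ball, and a smooth partition of unity finishes the proof. ∎

Write $\langle w\rangle_\omega$ for the mean of $w$ over $\omega$.

**Proposition 4.2.** *Given a barrier and $\eta>0$, there are at most $(\kappa_n\cdot\mathrm{cost}+\eta)R$ balls $\omega_i\subset Z$ such that every solution of $A^*w=0$ in $Z$ satisfies*
$$\int_{\mathrm{inlet}}|w|\le t^Ch^{n-1}\sum_i|\langle w\rangle_{\omega_i}|+t^Ce^{-t}\|w\|_{L^1(\Omega)} .$$

*Proof.* Normalize $\|w\|_{L^1}=1$. Choose $\chi_0,\chi\in C_c^\infty(U)$ with values in $[0,1]$, supported in a cube $K'$ slightly larger than $K$, with $\chi_0=1$ on $K$ and $\chi=1$ on $\operatorname{supp}\chi_0$. Let $\eta'>0$, let $\vartheta_0$ vanish beyond $1+\eta'$, and take $\Lambda$ from Lemma 4.1 for $\eta'$. The set
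$$\Lambda_\nu=\frac{h}{\sqrt{(1+\eta')t}}\,S^{1/2}\Lambda$$
has at most $(\kappa_n\cdot\mathrm{cost}+\eta)R$ points in $K'$, provided $\eta'$ and $|K'\setminus K|$ are small.

Write $v=\chi w(s_1,\cdot)=\vartheta(hD)v+v_1$. After rescaling, Lemma 4.1 applies to $\vartheta(hD)v$ with the points $\Lambda_\nu$. Sobolev's inequality on the period cells and (3.4) give
$$\|v_1\|_{L^1}+R^{-1}\sum_{\lambda\in\Lambda_\nu}|v_1(\lambda)|\le C\sum_{|\gamma|\le n}\|(hD)^\gamma v_1\|_{L^1}\le t^Ce^{-t}.$$
Consequently
$$\|v\|_{L^1}\le CR^{-1}\sum_{\lambda\in\Lambda_\nu\cap K'}|w(s_1,\lambda)|+t^Ce^{-t}.$$
Lemma 3.2 for $\chi_0$ shows that $\|w(r,\cdot)\|_{L^1(K)}\le t^C(\|v\|_{L^1}+e^{-t})$ for $r\le s_1$. We integrate this over $r$.

Finally, let the $\omega_i$ be the balls of radius $h^M$ centered at $X(s_1,\lambda)$, $\lambda\in\Lambda_\nu\cap K'$. By (3.6), for large $M$ the point values can be replaced by the means with negligible error. ∎

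The next proposition contains all the information we need about the global dynamics.

**Proposition 4.3.** *For $\eta>0$ there are finitely many barriers of total cost at most $\mu(\Gamma)+\eta$ and a smooth function $0\le\varphi\le1$ such that*
$$\varphi=0\text{ on }F,\qquad\varphi=1\text{ on }\omega_0,\qquad b\cdot\nabla\varphi\le CW\text{ in }\Omega,$$
*where $W$ is the characteristic function of the union of the inlets.*

*Proof.* We first construct a countable family of barriers. Each point of $\Gamma$ has a neighborhood whose passages, slightly shortened at both ends, form a barrier with $S$ as close to $\Sigma$ as we please. Up to a null set, decompose $\Gamma$ into countably many sufficiently small coordinate cubes. This gives barriers of total cost at most $\mu(\Gamma)+\eta/2$ whose inlets meet almost every passage.

Call an arc ending on $\partial\omega_0$ *exceptional* in each of the following cases:

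1. It is a passage that meets none of these inlets.
2. Its streamline meets $\partial\Omega$, $\partial F$ or $\partial\omega_0$ tangentially or at a point that is not regular.
3. It is infinite in backward time.

The union of the exceptional arcs has Lebesgue measure zero. This is clear in case 1. In case 2 it follows from the area formula for $(s,x)\mapsto\Phi_s(x)$, with $x$ in the respective boundary. For case 3, let $Z^-$ be the set of points whose backward streamline stays in $Z$. The subsets $\Phi_{-j}(Z^-)\subset Z^-$, $j\in\mathbb N$, have the same finite measure as $Z^-$. Hence almost every point of $Z^-$ also stays in $Z$ in forward time, and its arc does not end on $\partial\omega_0$.

Cover $Z\cap\{b\ne0\}$ by the inlets of countably many auxiliary barriers. In each of them the exceptional arcs correspond to a null set of $z$, which can be covered by the interiors of cubes of arbitrarily small total volume. Using these cubes in place of $K$, we obtain further barriers of total cost at most $\eta/2$ whose inlets meet every exceptional arc.

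An arc ending on $\partial\omega_0$ that is neither exceptional nor a passage starts at a point outside $\overline F$. Its streamline arrives there transversally from $\omega_0$ or from $\mathbb R^n\setminus\overline\Omega$.

Now let $x\in\partial\omega_0$. By (A4), its backward streamline leaves $\partial\omega_0$, either into $\omega_0$ or along an arc ending on $\partial\omega_0$. So there is $\tau>0$ such that $\Phi_{-s}(x)\notin\overline F$ for $0\le s\le\tau$, and $\Phi_{-\tau}(x)$ lies in $\omega_0$, in $\mathbb R^n\setminus\overline\Omega$, or in an inlet.

For a smooth $\zeta\ge0$ with $\zeta(x)>0$, put
$$\psi_x=\int_0^\tau\zeta\circ\Phi_s\,ds,\qquad\text{so that}\qquad b\cdot\nabla\psi_x=\zeta\circ\Phi_\tau-\zeta . \tag{4.1}$$
Then $\psi_x(x)>0$. If the support of $\zeta$ is small, then $\psi_x=0$ on $\overline F$, and $\zeta\circ\Phi_\tau$ is supported in the open set just found for $\Phi_{-\tau}(x)$.

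By compactness, a finite positive combination $\psi$ of these functions exceeds $1$ on $\partial\omega_0$. Keep only the barriers involved in $\psi$. Let $\theta$ be smooth and nondecreasing, with $\theta(0)=0$ and $\theta=1$ on $[1,\infty)$. Set $\varphi=1$ in $\omega_0$ and $\varphi=\theta(\psi)$ elsewhere. ∎

*Proof of the upper bound in Theorem 2.1.* Let $G_W=(A+t^2W)^{-1}$. By (A3) and Proposition 4.3, for large $t$,
$$(A+t^2W)\big(\Theta e^{-2t\varphi}\big)\ge e^{-2t\varphi}\big(2+\Theta(t^2-2Ct)W-C\nu t^2\big)\ge\chi_F .$$
Thus $|G_Wf|\le\Theta e^{-2t\varphi}$ whenever $|f|\le\chi_F$.

Let $v\in L^\infty(\omega_0)$ and $w=G^*v$. The identity $G=G_W+t^2GWG_W$ gives
$$\Big|\int_{\omega_0}v\,Gf\Big|\le Ce^{-2t}\|v\|_{L^1}+Ct^2\int_\Omega W|w| .$$
Apply Proposition 4.2 to each barrier, with $(1+\eta)t$ in place of $t$, and use (2.1). We obtain at most $(\kappa_n\mu(\Gamma)+O(\eta))R$ balls, independent of $f$, such that
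$$\Big|\int_{\omega_0}v\,Gf\Big|\le\frac\varepsilon2\|v\|_{L^1}+t^Ch^{n-1}\sum_i\frac1{|\omega_i|}\Big|\int_{\omega_0}v\,G\chi_{\omega_i}\Big| .$$
By the Hahn–Banach theorem, a linear functional dominated by a sum of seminorms is a sum of functionals dominated by the individual seminorms. Hence there is $u$ with
$$\Big\|G\Big(f+\sum_iu_i\chi_{\omega_i}\Big)\Big\|_{L^\infty(\omega_0)}\le\frac\varepsilon2,\qquad|u_i||\omega_i|\le t^Ch^{n-1}.$$
Since $Rh^{n-1}=t^{(n-1)/2}$, the bound on the total rate follows. As $\eta$ is arbitrary, the proof is complete. ∎

**Remark 4.4.** These controls are bounded by a power of $1/\nu$. The solution of (P) itself therefore has $c\le\varepsilon$ as soon as $\alpha$ is below a suitable power of $\nu$.

## 5. Optimality of the construction

The lower bound rests on a large space of sources, each of which remains visible in the town.

**Proposition 5.1.** *Let $\Gamma'\subset\Gamma$ be relatively open, let $\omega'$ be the intersection of $\omega_0$ with a neighborhood of $\Gamma'$, and let $\eta_0>0$. For small $\varepsilon,\nu$ with $\varepsilon\ge\nu^\sigma$ there is a complex subspace $E\subset L^\infty(F)$ with*
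$$\dim E\ge(\kappa_n\mu(\Gamma')-\eta_0)R,\qquad\|Gf\|_{L^\infty(\omega')}\ge5\varepsilon\|f\|_{L^\infty}\quad(f\in E).$$

*Proof.* *Tubes and frequencies.* Let $\eta>0$ be small. Exhaust most of $\Gamma'$ by finitely many disjoint small coordinate cubes, and prolong their passages slightly at both ends. By transversality this gives disjoint tubes with
$$X([0,s_1]\times\overline U)\subset F,\qquad X([s_2,L]\times\overline U)\subset\omega'.$$
We can choose closed cubes $K\subset U$ and constant matrices $S\ge\int_0^Lg\,ds$ so that the sum of $|K|(\det S)^{-1/2}$ over the tubes is at least $\mu(\Gamma')-\eta$.

In a tube whose cube $K$ has side $\ell$, let
$$\Xi=\Big\{\xi\in\tfrac{2\pi h}{\ell}\mathbb Z^{n-1}:\ 2\eta t\le S\xi\cdot\xi\le(1-2\eta)t\Big\}.$$
For small $\eta$, the total number of these frequencies is eventually at least $(\kappa_n\mu(\Gamma')-\eta_0)R$.

Let $\vartheta$ be a fixed smooth function of $S\xi\cdot\xi/t$, equal to $1$ on $[2\eta,1-2\eta]$ and supported in $[\eta,1-\eta]$. Put $q_\xi=\int_0^sg\,\xi\cdot\xi\,ds'$. After decreasing $s_1$, there is $\lambda>0$ such that, in all tubes and for $\xi\in\operatorname{supp}\vartheta$,
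$$q_\xi\le\lambda t\quad(s\le s_1),\qquad 2\lambda t\le q_\xi\le(1-\eta)t\quad(s\ge s_2). \tag{5.1}$$

Fix a real $\chi\in C_c^\infty(U)$ with $\chi=1$ on $K$. Lemma 3.1 with $r=0$ provides
$$v_\xi=e^{iz\cdot\xi/h-q_\xi}\beta,\qquad w_\xi=e^{-iz\cdot\xi/h+q_\xi}\beta^*,\qquad\beta=\beta^*=\chi\ \text{ at }s=0,$$
with $Av_\xi$ and $A^*w_\xi$ negligible.

*The sources.* In each tube take a trigonometric polynomial $p=\sum_\Xi p_\xi e^{iz\cdot\xi/h}$ and set $v=\sum_\Xi p_\xi v_\xi$. Normalize so that the largest of the norms $\|p\|_{L^\infty}$ is $1$. The function $v$ is obtained from $p$ by the operator with symbol $\vartheta e^{-q_\xi}\beta$. By (3.3), $Av$ is negligible and
$$|v|+h|\nabla v|\le t^C\ \text{ in the tube},\qquad|v|+h|\nabla v|\le t^Ce^{-2\lambda t}\ \text{ for }s\ge s_2 .$$

Choose $\theta\in C_c^\infty(s_1/2,L)$ equal to $1$ near $[s_1,s_2]$. Let $f=[A,\theta]v$ on the part $s\le s_1$ of each tube, and $f=0$ elsewhere. Then $f$ is supported in $F$ and $\|f\|_{L^\infty}\le t^C$. Summed over the tubes, $A(\theta v)-f=O(t^Ce^{-2\lambda t})$. By (2.1), the state $y=Gf$ satisfies
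$$|y-\theta v|\le t^Ce^{-2\lambda t}. \tag{5.2}$$
This estimate controls any pollutant that recirculates to the upstream ends of the tubes.

*Recovery of $p$.* Choose a tube and $z_0\in K$ with $|p(z_0)|=1$, and let
$$w=(2\pi h)^{1-n}\int e^{iz_0\cdot\xi/h}\,\vartheta(\xi)\,w_\xi\,d\xi .$$
By (3.3) and (5.1), the $L^1(dz)$ norm of $|w|+h|\nabla w|$ is at most $t^C$ at $s=0$, at most $t^Ce^{\lambda t}$ for $s\le s_1$, and at most $t^Ce^{(1-\eta)t}$ throughout.

On $[0,s_1]$ we have $f=A((\theta-1)v)$ up to a negligible error. Green's formula leaves only the boundary terms at $s=0$, and the diffusive ones are $O(ht^C)$. Since $\vartheta(hD)p=p$ and $[\vartheta(hD),\chi^2]=O(h)$ on $L^\infty$,
$$\int wf=\big(\vartheta(hD)(\chi^2p)\big)(z_0)+O(ht^C)=p(z_0)+O(ht^C). \tag{5.3}$$

Take $\theta^*\in C_c^\infty(0,L)$ equal to $1$ on $[s_1/2,s_2]$. Then
$$\int wf=\int y\,A^*(\theta^*w)=\int y\,[A^*,\theta^*]w+\text{negligible}. \tag{5.4}$$
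The commutator is supported in $\{s\le s_1/2\}$, where $\theta=0$ and (5.2) applies, and in $\{s\ge s_2\}\subset\omega'$. Therefore
$$1-o(1)\le t^Ce^{-\lambda t}+t^Ce^{(1-\eta)t}\|y\|_{L^\infty(\omega')} .$$
So the linear map from the polynomials to $f$ is injective, and $\|Gf\|_{L^\infty(\omega')}\ge t^{-C}e^{\eta t}\varepsilon\|f\|_{L^\infty}$. Its range is the required space. ∎

We use the following classical fact [13, Chapter II]. If $Y_1,Y_2$ are finite-dimensional subspaces of a normed space and $\dim Y_1>\dim Y_2$, then some nonzero $y\in Y_1$ satisfies $\operatorname{dist}(y,Y_2)=\|y\|$.

*Proof of the lower bound in Theorem 2.1.* Suppose $m$ actuators achieve the level $\varepsilon$. Treating real and imaginary parts separately, they achieve $2\varepsilon$ for complex $f$ with $|f|\le\chi_F$.

Take $E$ from Proposition 5.1 with $\Gamma'=\Gamma$ and $\omega'=\omega_0$. Let $Y_1=GE$ and let $Y_2$ be the complex span of the responses of the actuators, both restricted to $\omega_0$. If $m<\dim E$, the quoted fact gives a source of norm one that cannot be compensated below $5\varepsilon$. Hence $m\ge\dim E$. ∎

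The measure $\mu$ also prescribes how the wells must be distributed across the streamlines.

**Corollary 5.2.** *In the setting of Theorem 2.1, let $\Gamma'\Subset\Gamma$ be relatively open, and suppose that every backward streamline from $\overline{\Gamma'}$ leaves $\overline\Omega$. Let $O$ be an open set containing the parts of these backward streamlines in $\overline\Omega$. Suppose a layout achieves the level $\varepsilon$ for all $|f|\le\chi_F$, with $\sum_i|u_i|\chi_{\omega_i}$ bounded by a fixed power of $1/\nu$. Then at least $(\kappa_n\mu(\Gamma')-o(1))R$ of its wells meet $O$.*

*Proof.* The construction (4.1) gives a smooth $\varphi\ge0$ with $\varphi=1$ near $\overline{\Gamma'}$, $\varphi=0$ on $\Omega\setminus O$, and $b\cdot\nabla\varphi\le0$ in $\Omega$. For fixed $M$ and small $\nu$, we have $A(\Theta\nu^{M\varphi})\ge\chi_{\Omega\setminus O}$.

For large $M$, the wells that miss $O$ therefore contribute at most $\varepsilon$ on $\omega'=\omega_0\cap\operatorname{int}\{\varphi=1\}$. The other wells achieve $2\varepsilon$ there, and $4\varepsilon$ for complex sources. Proposition 5.1 concludes the proof as before. ∎

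## 6. Rough coefficients

For measurable $b$ there are in general no streamlines, and we use an energy argument.

*Proof of Theorem 2.2.* Choose a smooth open set $O_0\supset\overline{\omega_0}$ whose $r$-neighborhoods $O_r$, $0\le r\le r_0$, are smooth and compactly contained in $\Omega\setminus\overline F$. For an $H^1$ solution of $Ay=0$ in $O_{r_0}$, put $\mathcal E_r(y)=\|y\|^2_{H^1(O_r)}$.

Since $\operatorname{div}b=0$, for almost every $r$,
$$\int_{O_r}(\nu\,a\nabla y\cdot\nabla y+d\,y^2)=\int_{\partial O_r}\Big(\nu\,y\,a\nabla y-\tfrac12y^2b\Big)\cdot\mathbf n .$$
With Friedrichs' inequality this yields
$$\mathcal E_r(y)\le C\|y\|_{L^2(\partial O_r)}\|\nabla y\|_{L^2(\partial O_r)}+C\nu^{-1}\|y\|^2_{L^2(\partial O_r)} .$$

Let $k\in\mathbb N$ and $\rho=k^{1/(n-1)}$. Suppose the trace of $y$ is orthogonal to the first $k$ Laplace–Beltrami eigenfunctions of $\partial O_r$. Weyl's estimate gives $\|y\|^2_{L^2(\partial O_r)}\le C\rho^{-2}\,\partial_r\mathcal E_r(y)$, and hence
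$$\partial_r\mathcal E_r(y)\ge c\lambda\,\mathcal E_r(y),\qquad\lambda=\min(\rho,\nu\rho^2). \tag{6.1}$$

Restriction of solutions from $H^1(O_{r_0})$ to $H^1(O_0)$ is compact. Let $\tau_1\ge\tau_2\ge\dots$ be its singular values. If $\tau_{2k}>0$, regard $\mathcal E_r$ as a positive definite form on the span of the first $2k$ singular vectors. For almost every $r$, (6.1) holds on a subspace of dimension at least $k$. Thus
$$\partial_r\log\det\mathcal E_r=\operatorname{tr}(\mathcal E_r^{-1}\partial_r\mathcal E_r)\ge ck\lambda .$$
Integration gives $(\tau_1\cdots\tau_{2k})^2\le e^{-cr_0k\lambda}$. So $\tau_{2k}\le e^{-c'\lambda}$, which is also true if $\tau_{2k}=0$.

It remains to realize this bound by wells. The drift disappears when the equation is tested with truncations of the solution. Stampacchia's argument and duality therefore give $\|G\|_{L^1\to L^1}\le C/\nu$. By local boundedness on balls of radius comparable to $\nu$ [7, Chapter 8] and Caccioppoli's inequality, $G$ maps $L^1(F)$ to $H^1(O_{r_0})$ with norm at most $\nu^{-C}$.

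Consequently the functions $y_B=G\chi_B/|B|$, for balls $B\subset F$, lie within $\delta=\nu^{-C}e^{-c'\lambda}$ of a subspace of $H^1(O_0)$ of dimension $2k$. Let $\Pi$ be the orthogonal projection onto that subspace. Among the $\Pi y_B$, choose a basis of their span whose volume is at least half the supremum. By Cramer's rule, every $\Pi y_B$ has coefficients at most $2$ in this basis. So every $y_B$ lies within $(1+4k)\delta$ of the span of the selected $y_{B_i}$.

Every $f$ with $|f|\le\chi_F$ is an $L^1$ limit of combinations of the $\chi_B/|B|$ whose coefficients have absolute sum at most $|F|$. Using local boundedness once more, the wells $B_i$ give
$$c(f)\le k\,\nu^{-C}e^{-c'\lambda}.$$
Choose $\rho$ of size $C_1(T+\sqrt{T/\nu})$. Then $\lambda\ge C_1T$ and $\log k\le C(T+\log C_1)$. For large $C_1$ we obtain $c(f)\le\varepsilon$ with at most $2k$ wells. ∎

## 7. Examples

We evaluate the constant in the plane and then construct the example of Theorem 2.3.

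### 7.1. Planar flows

Let $n=2$ and $a=I$, and use a local stream function $\Psi$ as the coordinate $z$. Then $g=|b|^2$, and $\Sigma$ is the circulation along the passage. Under the assumptions of Theorem 2.1,
$$m(\varepsilon,\nu)=\sqrt{\frac{\log(1/\varepsilon)}{\nu}}\left(\frac1\pi\int_\Gamma\Big(\int_{\text{passage}}|b|\,dl\Big)^{-1/2}|d\Psi|+o(1)\right).$$

In the geometry of [4, Section 5], $\Omega=(-1,1)^2$, $b=(-1,0)$, $d=0$, $F=\Omega\cap\{x_1>\frac34\}$, and $\omega_0$ is a disc of radius $\rho<\frac34$ about the origin. All assumptions hold, and
$$\kappa_2\,\mu(\Gamma)=\frac1\pi\int_{-\rho}^{\rho}\Big(\tfrac34-\sqrt{\rho^2-z^2}\Big)^{-1/2}dz .$$

### 7.2. Failure for smaller tolerances

A weak oscillation of $d$ can change the frequency of a wave halfway along its passage. For $n\ge3$ this allows additional waves to reach the town.

*Proof of Theorem 2.3.* *The data.* Write $x=(x_1,z)$ and take
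$$\Omega=(-2,5)^n,\quad F=(-1,0)\times(0,1)^{n-1},\quad\omega_0=(2,3)\times(0,1)^{n-1}.$$
Let $b=(1,0,\dots,0)$ and $a=\operatorname{diag}(1,g(x_1))$, with $g$ smooth, diagonal and positive. Put $\Sigma_1=\int_0^1g$ and $\Sigma_2=\int_1^2g$. We require
$$g_{11}=1\ \ (x_1\le1),\qquad g_{22}=1\ \ (x_1\ge1),\qquad(\Sigma_1)_{22}\ge10^4,\qquad(\Sigma_2)_{11}\ge10^4 .$$
Assumptions (A1)–(A4) hold for every smooth $d>0$, and $\mu$ does not depend on $d$.

Let $e_1,e_2$ be the first two unit vectors of $\mathbb R^{n-1}$, and let $k=\sqrt t\,(e_2-e_1)/4$. There is a fixed closed ball $\mathcal B$ about $e_1/4$ such that, for $\xi\in\sqrt t\,\mathcal B$,
$$\Sigma_1\xi\cdot\xi<\frac t{12},\qquad\Sigma_2(\xi+k)\cdot(\xi+k)<\frac t{12},\qquad\Sigma_2\xi\cdot\xi>t. \tag{7.1}$$

We follow the proof of Proposition 5.1 with a single tube, and add the set $\Xi'$ of lattice frequencies in $\sqrt t\,\mathcal B$. By (7.1), it is disjoint from $\Xi$. Fix the tube and $\eta$ so that eventually
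$$|\Xi\cup\Xi'|\ge(\kappa_n\mu(\Gamma)+c_0)R,\qquad c_0=\tfrac12(2\pi)^{1-n}|\mathcal B| .$$
We take the prolongations into $F$ and $\omega_0$ so short that the first two bounds in (7.1) hold with $t/10$ when they are included. We may also assume $\lambda\le\frac1{20}$, $\eta\le\frac12$, and $q_\xi(s_1)\le\lambda t$ on $\Xi'$.

For $\xi\in\Xi\cup\Xi'$ we have $\Sigma_1\xi\cdot\xi\le t$, whereas $\Sigma_1k\cdot k\ge625t$. Hence
$$\Sigma_1(\xi+jk)\cdot(\xi+jk)\ge500t\qquad(j\in\mathbb Z\setminus\{0\}). \tag{7.2}$$

*The perturbation.* Fix $d>0$ and a large $\sigma$, and let $\varepsilon=\nu^\sigma$. Let $s=s_0$ correspond to $x_1=1$. For a nonzero $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$, set
$$V=2\delta\,\zeta(t(s-s_0))\cos(k\cdot z/h),\qquad\delta=e^{-t/10}.$$
Then $V\to0$ in $C^l$ as $\nu\to0$ whenever $\sigma>5l$.

*Approximate solutions for $A+V$.* Call $e^{-iz\cdot\xi/h+q_\xi}\beta$ a wave of frequency $\xi$ and size $J$ if each derivative of $\beta$ is $O(t^CJ)$. For $|\xi|^2=O(t)$, the function $q_\xi$ varies by $O(1)$ on the support of $V$.

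If $w$ is such a wave, integrate the recursion (3.2) from $s=L$ with the forcing given by $Vw$. This solves $A^*w'=-Vw$ up to a negligible error. The solution vanishes downstream of the support of $V$, and it consists of two waves of frequencies $\xi\pm k$ and sizes
$$\delta J\exp\big(q_\xi(s_0)-q_{\xi\pm k}(s_0)\big).$$
Each repetition reduces the residual for $A^*+V$ by a factor $t^C\delta$, so finitely many repetitions make it negligible.

For $\xi\in\Xi$, start this procedure from $w_\xi$. For $\xi\in\Xi'$, start it from $w_{\xi+k}/\gamma_\xi$, where
$$\gamma_\xi=-\delta\int\zeta(t(s-s_0))\,e^{q_{\xi+k}(s)-q_\xi(s)}\,ds,\qquad|\gamma_\xi|\asymp\frac\delta t\,e^{q_{\xi+k}(s_0)-q_\xi(s_0)} .$$
With this normalization, the first correction contains a wave of frequency $\xi$ and size $1$ whose amplitude at $s=0$ is $\chi+O(ht^C)$, together with its $z$-derivatives.

In both cases call the result $\tilde w_\xi$. The further waves of frequency $\xi$ have size $\delta^2$. By (7.2), those of other frequencies are $O(e^{-t})$ for $s\le s_1$. For $s\ge s_2$ only the starting wave is present, and for $\xi\in\Xi'$ it is $O(t^Ce^{3t/10})$ by (7.1). Thus $|\tilde w_\xi|+h|\nabla\tilde w_\xi|$ is at most $t^Ce^{\lambda t}$ for $s\le s_1$, and at most $t^Ce^{(1-\eta)t}$ for $s\ge s_2$.

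Correct $v_\xi$ in the same way, integrating from $s=0$. These corrections vanish upstream of the support of $V$ and are $O(t^C\delta)$, since all waves are damped in the downstream direction. The resulting $\tilde v_\xi$ satisfies $|\tilde v_\xi|+h|\nabla\tilde v_\xi|\le t^Ce^{-2\lambda t}$ for $s\ge s_2$.

*The lower bound.* Normalize $\sum_{\Xi\cup\Xi'}|p_\xi|^2=1$. Define $f$ from $\sum p_\xi\tilde v_\xi$ as in Section 5, and let $y=(A+V)^{-1}f$ and $w=\sum\overline{p_\xi}\,\tilde w_\xi$. There are at most $h^{-n}$ frequencies. For large $\sigma$, this number and its square are absorbed by the factors $e^{-\lambda t}$ and $e^{-\eta t}$.

The computation (5.3) now gives
$$\int wf=\int\chi^2|p|^2\,dz+o(1),\qquad\int\chi^2|p|^2\,dz\ge|K| .$$
Indeed, by integration by parts, the errors of order $ht^C$ form a matrix with entries $O(ht^C(1+|\xi-\xi'|/h)^{-n})$. Its norm tends to zero by Schur's test. The other errors have entries $O(t^Ce^{-\lambda t})$.

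As $d+V$ is bounded below by a positive constant, (2.1) holds for $A+V$. The arguments for (5.2) and (5.4) then give
$$|K|-o(1)\le h^{-n}t^Ce^{(1-\eta)t}\|y\|_{L^\infty(\omega_0)},\qquad\|f\|_{L^\infty}\le h^{-n}t^C.$$
For large $\sigma$ and small $\nu$, it follows that
$$\|y\|_{L^\infty(\omega_0)}>2\varepsilon\|f\|_{L^\infty} \tag{7.3}$$
for all nonzero $f$ in a space of finite dimension at least $(\kappa_n\mu(\Gamma)+c_0)R$.

*Genericity.* Let $\mathcal U_j$ be the set of positive $d\in C^\infty(\overline\Omega)$ for which (7.3) holds on such a space, for some $\nu<1/j$ and some $\varepsilon\in[\nu^{\sigma(\nu)},\nu]$. This set is open, because $G$ depends continuously on $d$ for fixed $\nu$. It is dense, because $d+V\in\mathcal U_j$ for every large fixed $\sigma$ and all small $\nu$. For $d$ in the residual set $\bigcap_j\mathcal U_j$, the dimension argument of Section 5 proves the claim. ∎

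## References

[1] I. Babuška and R. Lipton, Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.* **9** (2011) 373–406.

[2] M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* **95** (2003) 1–28.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova and P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* **43** (2011) 1457–1472.

[4] C. Clason, K. Ito and K. Kunisch, Minimal invasion: an optimal $L^\infty$ state constraint problem. *ESAIM: M2AN* **45** (2011) 505–522.

[5] J.J. Duistermaat and L. Hörmander, Fourier integral operators II. *Acta Math.* **128** (1972) 183–269.

[6] B. Engquist and H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit. *Comm. Pure Appl. Math.* **71** (2018) 2220–2274.

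[7] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin (2001).

[8] M. Hauck, C. Ma and D. Peterseim, Local approximation of $A$-harmonic functions and the super-localization conjecture. Preprint arXiv:2610.25230 (2026).

[9] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** (1967) 37–52.

[10] P. Li and J. Wang, Counting dimensions of $L$-harmonic functions. *Ann. of Math.* **152** (2000) 645–658.

[11] A. Lifschitz and E. Hameiri, Local stability conditions in fluid dynamics. *Phys. Fluids A* **3** (1991) 2644–2651.

[12] C. Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. arXiv:2311.08761.

[13] A. Pinkus, *$n$-Widths in Approximation Theory*. Springer, Berlin (1985).

[14] R. Venkataramani and Y. Bresler, Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals. *IEEE Trans. Inform. Theory* **46** (2000) 2173–2183.
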